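# Empirical Risk Minimization with Relative Entropy Regularization: The Value of σ-Finite Reference Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In empirical risk minimization with relative entropy regularization (ERM-RER), the reference may be any σ-finite measure. Its advantage over a probability measure is determined when $(\delta,\epsilon)$-optimality is required for all ground truth models at once, the patterns are given, and the loss is a power of a metric. Up to dimension-free constants in the accuracy, the advantage is at most a factor of two in the regularization factor. The constant two is sharp, and it drops to one for labels in a finite-dimensional normed space. For metric losses, the largest usable regularization factor is characterized for both classes of measures. On a finitely generated group, the two values differ for some invariant metric if and only if the group is not amenable. For Gaussian location–scale models with the Fisher–Rao distance, the optimal confidence of each class is found exactly. The geometric mean of the Jeffreys and right Haar measures is optimal for every accuracy and every regularization factor.

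## I. Introduction

The ERM-RER problem selects a probability measure on the models by minimizing the expected empirical risk plus a multiple of the relative entropy with respect to a reference measure. Its solution is known as the Gibbs algorithm in learning theory [3] and as the exponential mechanism in differential privacy [4]. Perlaza, Bisson, Esnaola, Jean-Marie, and Rini [1], [2] allow the reference to be σ-finite, in order to represent more kinds of prior knowledge. They call a solution $(\delta,\epsilon)$-optimal if its empirical risk is at most $\delta$ with probability above $1-\epsilon$. For a fixed dataset, they give conditions under which some regularization factor achieves this.

This paper asks whether a σ-finite reference can provide an optimality guarantee that no probability measure provides. For a single dataset it cannot, since a point mass at the ground truth is perfect. The ground truth is unknown, however, so the guarantee is required here for all ground truths simultaneously.

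To the best of the author's knowledge, this comparison has not been made before. The closest result is due to Boedihardjo, Strohmer, and Vershynin [5], who bound the optimal accuracy of metrically private mechanisms by packing numbers, using the counting measure on a net. Their upper and lower bounds differ by a factor of six in the privacy parameter, which is too coarse to detect the effect studied here. On manifolds, the usual reference is the Riemannian volume [6]. For other statistical criteria, amenability appears in the Hunt–Stein theorem [7], and Komaki [8] improves on the Jeffreys prior by superharmonic priors in asymptotic prediction.

There are three contributions. First, every σ-finite reference is matched by a probability measure at essentially half the regularization factor, and one half is best possible. Second, the critical regularization factors of both classes are characterized, which yields an exact formula for the largest advantage on a group. Third, both optimization problems over references are solved exactly for location–scale models. There, on an interval of regularization factors, a σ-finite reference keeps the expected empirical risk bounded and no probability measure does.

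Several tools are borrowed. The link between positive supersolutions and spectral bounds is classical [9], [10]. The distinction between $\ell^2$ and $\ell^1$ growth parallels that between local and global survival of branching random walks [11], [12]. The metric constructed for Theorem 3 is a weighted version of the Green metric [13].

Section II formulates the problem. Section III proves the factor of two. Section IV studies the critical regularization factors. Section V solves the location–scale problem, and Section VI discusses the assumptions.

## II. Problem Formulation

### A. Empirical Risk Minimization

Let $f:\mathcal M\times\mathcal X\to\mathcal Y$ assign a label to each model and pattern, and fix patterns $x_1,\dots,x_n$. As in [1], labels are noiseless: the ground truth $\nu\in\mathcal M$ produces the labels $f(\nu,x_i)$. The loss is $\rho^p$, where $\rho$ is a metric on $\mathcal Y$ and $p\ge1$. This includes the absolute and squared losses. The empirical risk of a model $\theta$ is then $d(\nu,\theta)^p$, where

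$$
d(\nu,\theta)=\Big(\frac1n\sum_{i=1}^n\rho\big(f(\nu,x_i),f(\theta,x_i)\big)^p\Big)^{1/p}.
$$

Models at distance zero are identified, and the metric space $(\mathcal M,d)$ is assumed separable. Every separable metric space arises in this way, by taking $n=1$ and $f(\theta,x)=\theta$.

### B. Uniform Optimality

Let $Q$ be a nonzero σ-finite Borel measure on $\mathcal M$, and let $\lambda>0$. When the normalizing constant is finite, the ERM-RER solution [1, Lemma 1] is

$$
\mathrm dP_\nu^{(Q,\lambda)}(\theta)=\frac{e^{-d(\nu,\theta)^p/\lambda}}{Z(\nu)}\,\mathrm dQ(\theta),
\qquad Z(\nu)=\int e^{-d(\nu,\theta)^p/\lambda}\,\mathrm dQ(\theta).
$$

**Definition 1 (Confidence).** The confidence of $Q$ at regularization factor $\lambda$ and accuracy $\delta\ge0$ is

$$
\mathsf C(Q,\lambda,\delta)=\inf_{\nu\in\mathcal M}P_\nu^{(Q,\lambda)}\big(\{\theta:d(\nu,\theta)^p\le\delta\}\big).
$$

It is set to zero if $Z(\nu)=\infty$ for some $\nu$. Its suprema over σ-finite measures and over probability measures are denoted by $\mathsf C_{\rm sf}(\lambda,\delta)$ and $\mathsf C_{\rm pr}(\lambda,\delta)$.

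A confidence above $1-\epsilon$ ensures $(\delta,\epsilon)$-optimality for every ground truth. Rescaling $Q$ has no effect, so finite measures are equivalent to probability measures.

### C. Notation

Closed balls are denoted by $\mathcal B(\nu,r)$. A *net of radius* $r$ is a set $\mathcal N\subseteq\mathcal M$ that meets every ball of radius $r$ and whose pairwise distances are bounded away from zero. Nets are countable. On a net, consider the symmetric matrices

$$
H_{\beta,s}(\nu,\theta)=\exp\big(-\beta(d(\nu,\theta)+s)^p\big),\qquad H_\beta=H_{\beta,0}.
$$

The operator norm on $\ell^2(\mathcal N)$ is $\|\cdot\|$, and $\mathbf 1_o$ is the indicator of a point $o$. Inequalities between vectors or matrices are entrywise.

**Definition 2.** The space $\mathcal M$ has *subexponential growth* if $\sum_{\theta\in\mathcal N}e^{-\alpha d(o,\theta)}<\infty$ for every net $\mathcal N$, every $o\in\mathcal N$, and every $\alpha>0$.

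This holds for every $f$ when the labels lie in a finite-dimensional normed space, since $\mathcal M$ then embeds isometrically in such a space.

## III. The Factor of Two

The first lemma turns a reference measure into a spectral bound.

**Lemma 1.** Suppose that $\mathsf C(Q,1/\beta,s^p)\ge c>0$, with $s>0$. Let $\mathcal N$ be a maximal set with pairwise distances greater than $2s$, and put $w(\nu)=Q(\mathcal B(\nu,s))$. Then $\mathcal N$ is a net of radius $2s$, $0<w<\infty$, and

$$
H_{\beta,s}w\le w/c,\qquad \|H_{\beta,s}\|\le1/c.
$$

*Proof.* The radius follows from maximality. The balls $\mathcal B(\theta,s)$, $\theta\in\mathcal N$, are disjoint. Hence

$$
(H_{\beta,s}w)(\nu)\le Z(\nu)\le\frac1c\int_{\mathcal B(\nu,s)}e^{-\beta d(\nu,\theta)^p}\,\mathrm dQ(\theta)\le\frac{w(\nu)}c .
$$

Since $0<Z(\nu)<\infty$, this also shows that $0<w<\infty$. The norm bound is the Schur test with weight $w$. ∎

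The second lemma constructs a reference measure from a matrix.

**Lemma 2.** Let $\mathcal N$ be a net of radius $r$, let $o\in\mathcal N$, and let $\gamma,\tau,M>0$ and $s\ge0$. Suppose that

$$
u=\sum_{j\ge0}M^{-j}H_{\gamma,s}^{\,j}\mathbf 1_o \tag{1}
$$

is finite everywhere. Let $U$ be the measure with mass $u(\theta)$ at each $\theta\in\mathcal N$. Then, for all $\delta\ge0$,

$$
1-\mathsf C\Big(U,\frac1{\gamma+2\tau},\delta\Big)\le M\exp\big(b+(\gamma+2\tau)r^p-\tau\delta\big),
$$

where $b=\sup_{t\ge0}\big[\gamma(t+r+s)^p-(\gamma+\tau)t^p\big]<\infty$.

*Proof.* The vector $u$ is positive, and $H_{\gamma,s}u=M(u-\mathbf 1_o)\le Mu$. Given $\nu\in\mathcal M$, choose $\nu'\in\mathcal N$ within distance $r$ of it. The triangle inequality and the definition of $b$ give

$$
\int e^{-(\gamma+\tau)d(\nu,\theta)^p}\,\mathrm dU(\theta)\le e^b(H_{\gamma,s}u)(\nu')\le e^bMu(\nu').
$$

At regularization factor $1/(\gamma+2\tau)$, the normalizing constant is therefore finite, and the set $\{d(\nu,\cdot)^p>\delta\}$ contributes at most $e^{b-\tau\delta}Mu(\nu')$ to it. The point $\nu'$ contributes at least $e^{-(\gamma+2\tau)r^p}u(\nu')$. Dividing proves the claim. ∎

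**Theorem 1.** For every $p\ge1$ and $\eta>0$, there is a constant $C_0$, depending only on $p$ and $\eta$, with the following property. If a σ-finite measure satisfies $\mathsf C(Q,\lambda,\delta)\ge c>0$, then there is a probability measure $Q'$ such that, for all $\epsilon\in(0,1)$,

$$
\mathsf C\Big(Q',\ \frac{\lambda}{\kappa+\eta},\ C_0\Big(\delta+\lambda\log\frac{e}{c\,\epsilon}\Big)\Big)\ge1-\epsilon, \tag{2}
$$

with $\kappa=2$. If $\mathcal M$ has subexponential growth, the same holds with $\kappa=1$.

*Proof.* Put $\beta=1/\lambda$, $s^p=\delta+\lambda$, $\tau=\eta\beta/3$, and $\gamma=\kappa\beta+\tau$. Take the net of Lemma 1 and a point $o$ in it, and write $H=H_{\beta,s}$.

If $\kappa=2$, then $H_{\gamma,s}(\nu,\theta)\le H(\nu,\theta)^2$. The sum of column $\theta$ of $H_{\gamma,s}$ is thus at most $\|H\mathbf 1_\theta\|_2^2\le c^{-2}$. It follows that $\|H_{\gamma,s}^{\,j}\mathbf 1_o\|_1\le c^{-2j}$.

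If $\kappa=1$, then $H_{\gamma,s}(\nu,\theta)\le e^{-\alpha d(\nu,\theta)}H(\nu,\theta)$, with $\alpha=\tau s^{p-1}$. By the triangle inequality, the same relation holds between the $j$-th powers of the two matrices. The Cauchy–Schwarz inequality gives

$$
\|H_{\gamma,s}^{\,j}\mathbf 1_o\|_1\le c^{-j}\Big(\sum_{\theta\in\mathcal N}e^{-2\alpha d(o,\theta)}\Big)^{1/2},
$$

and the sum is finite by subexponential growth.

In both cases, (1) is summable for $M=2/c^2$. Let $Q'$ be the normalization of $U$, and apply Lemma 2 with $r=2s$. By scaling, $b+(\gamma+2\tau)r^p\le C_1\beta s^p$, where $C_1$ depends only on $p$ and $\eta$. Hence, for all $\delta'\ge0$,

$$
1-\mathsf C\Big(Q',\frac\lambda{\kappa+\eta},\delta'\Big)\le\frac2{c^2}\exp\Big(C_1\Big(1+\frac\delta\lambda\Big)-\frac{\eta\delta'}{3\lambda}\Big).
$$

This implies (2) for a suitable $C_0$. ∎

The constant two cannot be lowered for any $p$.

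**Proposition 1.** For all $p\ge1$, $0<\kappa<2$, and $C_0>0$, there are a space $\mathcal M$ and a factor $\lambda$ with $\mathsf C_{\rm sf}(\lambda,0)\ge3/4$ and $\mathsf C_{\rm pr}(\lambda/\kappa,C_0\lambda)\le1/4$.

*Proof.* Take the infinite tree in which every vertex has one parent and $D$ children, with the graph distance. Put $1/\lambda=\log(8\sqrt D)$. Let $Q$ give each child $D^{-1/2}$ times the mass of its parent.

At most $D^{r-j}$ vertices are reached from $\nu$ by $j$ steps up and then $r-j$ steps down, and each has mass $D^{j-r/2}Q(\{\nu\})$. Since $r^p\ge r$ for integers $r\ge0$,

$$
\frac{Z(\nu)}{Q(\{\nu\})}\le\sum_{r\ge0}(r+1)8^{-r}=\frac{64}{49}<\frac43 .
$$

Now take $D$ so large that $C_0\lambda<1$. If a probability measure $Q'$ has confidence $c$ at $(\lambda/\kappa,C_0\lambda)$, then

$$
Q'(\{\nu\})\ge c\,e^{-\kappa/\lambda}\sum_{\theta:\,d(\nu,\theta)=1}Q'(\{\theta\}).
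$$

Summing over $\nu$ gives $c\le64D^{\kappa/2-1}$, which is at most $1/4$ for large $D$. ∎

## IV. Critical Regularization Factors

Throughout this section, $p=1$.

**Definition 3.** The *critical factor* $\lambda_{\rm sf}$ is the supremum of all $\lambda$ such that $\mathsf C_{\rm sf}(\lambda,\delta)>0$ for some $\delta$, with $\sup\emptyset=0$. The factor $\lambda_{\rm pr}$ is defined in the same way from $\mathsf C_{\rm pr}$.

Above its critical factor, a class of references gives no uniform guarantee at any accuracy. Theorem 1 implies

$$
\lambda_{\rm pr}\le\lambda_{\rm sf}\le2\lambda_{\rm pr}. \tag{3}
$$

### A. Characterization

The space $\mathcal M$ is called *homogeneous* if its closed balls are compact and its isometries act transitively. Its *growth rate* is

$$
h=\limsup_{R\to\infty}\frac1R\log|\mathcal N\cap\mathcal B(o,R)|,
$$

where $\mathcal N$ is a net, say of radius $r$. Any other net can be mapped into $\mathcal N$ by moving points at most $r$. By homogeneity, the fibers of this map have sizes bounded in terms of $r$ and the separation of that net. Thus $h$ depends on neither $\mathcal N$ nor $o$. Applying the same observation to isometric images of $\mathcal N$ gives a constant $C_2$ such that

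$$
|\mathcal N\cap\mathcal B(\nu,R)|\le C_2\,|\mathcal N\cap\mathcal B(o,R+r)|\quad\text{for all }\nu,R. \tag{4}
$$

**Theorem 2.** The critical factors satisfy

$$
1/\lambda_{\rm sf}=\inf\{\beta>0:\ \|H_\beta\|<\infty\text{ on some net}\}, \tag{5}
$$

$$
1/\lambda_{\rm pr}=\inf\Big\{\beta>0:\ \sup_{j\ge1}\|H_\beta^{\,j}\mathbf 1_o\|_1^{1/j}<\infty\text{ on some net, for some }o\Big\}. \tag{6}
$$

For each $\lambda$ below the critical factor of a class, some measure in that class has confidence tending to one as $\delta\to\infty$. If $\mathcal M$ is homogeneous, then $\lambda_{\rm pr}=1/h$.

*Proof.* Suppose that $\mathsf C(Q,1/\beta,s)\ge c>0$, where $s>0$ without loss of generality. Since $H_\beta=e^{\beta s}H_{\beta,s}$, Lemma 1 gives $\|H_\beta\|<\infty$. From $\mathbf 1_o\le w/w(o)$, it also gives

$$
H_\beta^{\,j}\mathbf 1_o\le(e^{\beta s}/c)^j\,w/w(o).
$$

If $Q$ is finite, then $w$ is summable, so the condition in (6) holds.

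Conversely, take $\gamma=\beta$, $s=0$, and $M$ large in (1). The condition in (5) makes $u$ square-summable, and the condition in (6) makes it summable. Since $\tau>0$ is arbitrary, Lemma 2 shows that $\mathsf C(U,\lambda,\delta)\to1$ as $\delta\to\infty$, for every $\lambda<1/\beta$. This proves (5), (6), and the claim that follows them.

Finally, let $\mathcal M$ be homogeneous. If $\beta>h$, the column sums of $H_\beta$ are bounded by (4), so the condition in (6) holds. If $\beta<h$, it already fails at $j=1$. ∎

### B. Groups of Models

Let $\mathcal M=\Gamma$ be an infinite finitely generated group with identity $o$. Let $\mathsf G(\Gamma)$ be the least number $g\ge1$ such that $\lambda_{\rm sf}\le g\lambda_{\rm pr}$ for every left-invariant metric with finite balls. For a finite symmetric set $S\subset\Gamma$, let $A_S(\nu,\theta)=\mathbf 1\{\nu^{-1}\theta\in S\}$.

Two results of Kesten [14] are used. The group $\Gamma$ is amenable if and only if $\|A_S\|=|S|$ for all such $S$. If $S$ consists of $k$ free generators of a subgroup and their inverses, then $\|A_S\|=2\sqrt{2k-1}$. Power-law bounds on $\|A_S\|$ in terms of $|S|$ are studied in [15].

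**Theorem 3.** It holds that

$$
\mathsf G(\Gamma)=\sup_S\frac{\log|S|}{\log\|A_S\|}, \tag{7}
$$

where $S$ ranges over finite symmetric sets with $|S|\ge2$. In particular, $\mathsf G(\Gamma)=1$ if and only if $\Gamma$ is amenable, and $\mathsf G(\Gamma)=2$ if $\Gamma$ contains a nonabelian free group.

*Proof.* Let $g$ be the supremum in (7). Since $\sqrt{|S|}\le\|A_S\|\le|S|$, it lies in $[1,2]$.

*Upper bound.* Fix a metric. If $h$ is zero or infinite, the critical factors coincide by (3) and Theorem 2. Assume therefore that $0<h<\infty$.

A net of radius $r$ receives a map from $\Gamma$ that moves points at most $r$ and has fibers of size at most $|\mathcal B(o,r)|$. The norm of $H_\beta$ on $\Gamma$ is thus at most $e^{2\beta r}|\mathcal B(o,r)|$ times its norm on the net. So the net in (5) may be taken to be $\Gamma$ itself.

Let $\beta>1/\lambda_{\rm sf}$ and $S=\mathcal B(o,R)$, with $R$ large. Since $A_S\le e^{\beta R}H_\beta$,

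$$
\log|S|\le g\log\|A_S\|\le g\big(\beta R+\log\|H_\beta\|\big).
$$

Hence $h\le g\beta$, which yields $\lambda_{\rm sf}\le g\lambda_{\rm pr}$.

*Lower bound.* Fix $S$ and $0<t<1/\|A_S\|$. Take a finite symmetric generating set $S_0$, and choose $t_0>0$ so small that $W=tA_S+t_0A_{S_0}$ has norm less than one. Define

$$
G=\sum_{j\ge0}W^j,\qquad d(\nu,\theta)=-\log\frac{G(\nu,\theta)}{G(o,o)}.
$$

The function $d$ is finite, symmetric, and left-invariant. It is positive off the diagonal because $G=(I-W)^{-1}$ is strictly positive definite.

The entry $G(\nu,\theta)$ is the total weight of the paths from $\nu$ to $\theta$. Splitting at the first visit to a point $\xi$ shows that the paths through $\xi$ have total weight $G(\nu,\xi)G(\xi,\theta)/G(o,o)$. This is at most $G(\nu,\theta)$, which is the triangle inequality. Balls are finite because $G\mathbf 1_o\in\ell^2(\Gamma)$.

For this metric, $H_1=G/G(o,o)$ is bounded, so $\lambda_{\rm sf}\ge1$. The entries of $A_S^j$ are nonnegative integers. Hence, for all $\beta\ge1$ and all $j$,

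$$
\sum_\theta G(o,\theta)^\beta\ge t^{j\beta}\sum_\theta A_S^j(o,\theta)=(t^\beta|S|)^j.
$$

Put $\beta_0=\log|S|/\log(1/t)$. If $\beta_0>1$, the series $\sum_\theta e^{-\beta d(o,\theta)}$ diverges for $1\le\beta<\beta_0$. Then $1/\lambda_{\rm pr}=h\ge\beta_0$, and so $\mathsf G(\Gamma)\ge\beta_0$. The last inequality is trivial if $\beta_0\le1$. Letting $t\uparrow1/\|A_S\|$ proves (7).

The final assertions follow from Kesten's results, since a nonabelian free group contains free groups of every finite rank. ∎

The full factor of two also occurs for standard metrics.

**Corollary 1.**

(a) For a Gromov-hyperbolic group with a word metric and $h>0$, it holds that $\lambda_{\rm sf}=2\lambda_{\rm pr}=2/h$.

(b) The same equalities hold for positive definite $k\times k$ matrices, $k\ge2$, with $d(\nu,\theta)=\|\log(\nu^{-1/2}\theta\nu^{-1/2})\|_F$. Here $h=\sqrt{k(k^2-1)/12}$.

(c) Every number in $[1,2]$ occurs as $\lambda_{\rm sf}/\lambda_{\rm pr}$.

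*Proof.* In (a) and (b), it suffices by (3) and Theorem 2 to show that $\lambda_{\rm sf}\ge2/h$.

(a) The rapid decay property [16] gives $\|A_{\mathcal B(o,R)}\|\le q(R)\,|\mathcal B(o,R)|^{1/2}$ for a polynomial $q$. Thus $H_\beta\le\sum_{R\ge0}e^{-\beta R}A_{\mathcal B(o,R)}$ is bounded for $\beta>h/2$, and (5) applies.

(b) Let $o$ be the identity matrix and $V$ the Riemannian volume. In the log-eigenvalues $a_i$, the density of $V$ is proportional to $\prod_{i<j}\sinh(|a_i-a_j|/2)$, which gives the value of $h$. The Harish-Chandra function $\Xi>0$ has two standard properties [17]. The function $\Xi\,(1+d(o,\cdot))^{-N}$ lies in $L^2(V)$ for some $N$. Moreover, for all $\psi\ge0$,

$$
\int\psi(d(\nu,\theta))\,\Xi(\theta)\,\mathrm dV(\theta)=\Xi(\nu)\int\psi(d(o,\theta))\,\Xi(\theta)\,\mathrm dV(\theta).
$$

Take $\mathrm dQ=\Xi\,\mathrm dV$ and $1/\lambda>h/2$. The first property and Cauchy–Schwarz give $Z(o)<\infty$. By the second, the law of the empirical risk does not depend on $\nu$. The confidence is therefore positive for $\delta>0$.

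(c) Take the product of a nonabelian free group of finite rank and the lamplighter group, which is amenable and has exponential growth. Use the sum of scaled word metrics with growth rates $h_1$ and $h_2$, so that $h=\max(h_1,h_2)$. Since $H_\beta$ is a tensor product, part (a) and Theorem 3 give $1/\lambda_{\rm sf}=\max(h_1/2,h_2)$. Now let $h_2$ range over $[h_1/2,h_1]$. ∎

## V. Optimal References for Location–Scale Models

Let $\mathcal M=\mathbb R^m\times(0,\infty)$, $m\ge1$, with coordinates $(\mu,\sigma)$. Let $d$ be the distance of the hyperbolic metric $(|\mathrm d\mu|^2+\mathrm d\sigma^2)/\sigma^2$. After rescaling $\mu$ and $d$, this is the Fisher–Rao distance between isotropic Gaussian distributions. Any $p\ge1$ is allowed.

The volume $\mathrm dV=\sigma^{-m-1}\mathrm d\mu\,\mathrm d\sigma$ is the Jeffreys measure, and $\sigma^{-1}\mathrm d\mu\,\mathrm d\sigma$ is the right Haar measure. Their geometric mean is

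$$
\mathrm dQ^\star=\sigma^{m/2}\,\mathrm dV=\sigma^{-1-m/2}\,\mathrm d\mu\,\mathrm d\sigma .
$$

The sphere of radius $r$ has area proportional to $J(r)=\sinh^m r$. The Laplace–Beltrami operator satisfies $\Delta\sigma^a=a(a-m)\sigma^a$. Let $\varphi_a(r)$ be the mean of $\sigma^a$ over the sphere of radius $r$ about $o=(0,1)$. Then $\varphi_0=1$. A classical estimate [17] states that $\varphi_{m/2}(r)$ lies between two positive multiples of $(1+r)e^{-mr/2}$.

Fix $\lambda,\delta>0$, and put $s=\delta^{1/p}$ and $k(r)=e^{-r^p/\lambda}$. Define

$$
\Phi(a)=\frac{\int_0^sk\,\varphi_aJ\,\mathrm dr}{\int_0^\infty k\,\varphi_aJ\,\mathrm dr},
$$

with $\Phi(a)=0$ if the denominator is infinite.

**Lemma 3.** Let $F>0$ be smooth, with $\Delta F\le a(a-m)F$. Then $\mathsf C(FV,\lambda,\delta)\ge\Phi(a)$. Equality holds if $\Delta F=a(a-m)F$.

*Proof.* Let $\bar F(r)$ be the mean of $F$ over the sphere of radius $r$ about $\nu$. The divergence theorem gives $(J\bar F')'=J\,\overline{\Delta F}$. In particular,

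$$
(J\varphi_a')'=a(a-m)J\varphi_a. \tag{8}
$$

The function $J(\bar F'\varphi_a-\bar F\varphi_a')$ therefore vanishes at zero and has nonpositive derivative. So $\bar F/\varphi_a$ is nonincreasing, and it is constant in the case of equality. Under the ERM-RER solution, the distance to $\nu$ has density proportional to $(\bar F/\varphi_a)\,k\varphi_aJ$. A nonincreasing factor can only increase the probability of $[0,s]$. ∎

**Theorem 4.** For all $p\ge1$ and $\lambda,\delta>0$,

$$
\mathsf C_{\rm sf}(\lambda,\delta)=\mathsf C(Q^\star,\lambda,\delta)=\Phi(m/2),
\qquad
\mathsf C_{\rm pr}(\lambda,\delta)=\mathsf C(V,\lambda,\delta)=\Phi(0).
$$

If $p>1$ or $\lambda<2/m$, then $\mathsf C_{\rm sf}(\lambda,\delta)>\mathsf C_{\rm pr}(\lambda,\delta)$. Otherwise both are zero.

*Proof.* Lemma 3 gives the confidences of $Q^\star$ and $V$. The denominator of $\Phi(m/2)$ is finite exactly when $p>1$ or $\lambda<2/m$. By (8), $\varphi_{m/2}$ is strictly decreasing, so $\Phi(m/2)>\Phi(0)$ in that case. Otherwise both denominators are infinite. It remains to identify the two suprema. Write $(\psi*Q)(\nu)=\int\psi(d(\nu,\theta))\,\mathrm dQ(\theta)$.

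*Probability measures.* A measure with confidence $c>0$ satisfies

$$
(k\mathbf 1_{[0,s]})*Q\ge c\,(k*Q). \tag{9}
$$

If $Q$ is a probability measure, integrating (9) against $V$ gives $\int_0^skJ\ge c\int_0^\infty kJ$. Hence $c\le\Phi(0)$.

For the converse, assume $\Phi(0)>0$, so that $p>1$ or $\lambda<1/m$. For $a>m$, the smooth function $F=(\cosh d(o,\cdot))^{-a}$ is integrable, and

$$
\Delta F=\Big(a(a-m)-\frac{a(a+1)}{\cosh^2d(o,\cdot)}\Big)F.
$$

Lemma 3 gives $\mathsf C_{\rm pr}(\lambda,\delta)\ge\Phi(a)$. By (8), $\varphi_m=1$. Since $\sigma\le e^r$ on the sphere of radius $r$ about $o$, it follows that $\varphi_a(r)\le e^{(a-m)r}$. Dominated convergence yields $\Phi(a)\to\Phi(0)$ as $a\downarrow m$.

*σ-finite measures.* Suppose that some $Q$ has confidence $c>\Phi(m/2)$. Then $Q$ is finite on bounded sets and positive on every ball of radius $s$. Write $\varphi=\varphi_{m/2}$, and choose $R>s$ so large that

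$$
c_R=\frac{\int_0^sk\varphi J}{\int_0^Rk\varphi J}<c.
$$

Put $g=k\,(\mathbf 1_{[0,s]}-c_R\mathbf 1_{[0,R]})$. By (9),

$$
g*Q\ge(c-c_R)\,(k\mathbf 1_{[0,R]})*Q. \tag{10}
$$

The function $g$ is positive on $[0,s]$ and negative on $(s,R]$, and $\int_0^Rg\varphi J=0$. Hence $E(r)=\int_0^rg\varphi J$ is positive on $(0,R)$ and zero for $r\ge R$. Define

$$
T(r)=\varphi(r)\int_r^\infty\frac{E(t)}{\varphi(t)^2J(t)}\,\mathrm dt .
$$

Since $E(t)/J(t)=O(t)$ near zero, $T$ is continuously differentiable with $T'(0)=0$. It is positive on $[0,R)$ and zero for $r\ge R$. Differentiating $J(T'\varphi-T\varphi')=-E$ and using (8) gives

$$
\frac{(JT')'}J+\frac{m^2}4T=-g\qquad(r\notin\{0,s,R\}).
$$

The first term is the Laplacian of the radial function $T(d(\cdot,\theta))$. Since this function is $C^1$, the identity also holds on $\mathcal M$ in the sense of distributions.

Let $u=T*Q$, which is positive and $C^1$. Put $\tau=(c-c_R)k(R)/\max T>0$, so that $\tau T\le(c-c_R)k\mathbf 1_{[0,R]}$. Integrating the last identity against $Q$ and using (10) gives

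$$
-\Delta u=\frac{m^2}4u+g*Q\ge\Big(\frac{m^2}4+\tau\Big)u .
$$

For a compactly supported Lipschitz function $\chi$, test this inequality against $\chi^2/u$:

$$
\Big(\frac{m^2}4+\tau\Big)\int\chi^2\,\mathrm dV
\le\int\Big(\frac{2\chi}u\langle\nabla u,\nabla\chi\rangle-\frac{\chi^2}{u^2}|\nabla u|^2\Big)\mathrm dV
\le\int|\nabla\chi|^2\,\mathrm dV .
$$

For $a>m/2$, the function $\chi_a=e^{-a\,d(o,\cdot)}$ lies in $L^2(V)$, and $|\nabla\chi_a|=a\chi_a$ almost everywhere. Taking $\chi=\max(\chi_a-t,0)$ and letting $t\downarrow0$ yields $m^2/4+\tau\le a^2$. This is false for $a$ close to $m/2$, so no such $Q$ exists. ∎

For $p=1$ and $1/m\le\lambda<2/m$, every probability measure thus has confidence zero at every accuracy, whereas the confidence of $Q^\star$ tends to one as $\delta\to\infty$.

As an example, take $m=2$, $p=1$, and $\lambda=1/2$. Then $\varphi_1(r)=r/\sinh r$. With reference $Q^\star$, the empirical risk has density proportional to $re^{-2r}\sinh r$, and its mean is $13/6$ for every ground truth. With any probability measure as reference, Markov's inequality shows that the mean is unbounded over the ground truths.

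## VI. Final Remarks

The results assume given patterns, on which the reference may depend. If one reference must serve all patterns, the advantage can be infinite. Take $n=1$, $f(\theta,x)=\theta x$ with $\theta\in\mathbb R$ and $x\ne0$, and the loss $|y-y'|^p$. With the Lebesgue measure, the law of the empirical risk depends on neither $x$ nor the ground truth. With a probability measure, fix a label $y$ with $|y|^p>\delta$ and let $x\to0$. The empirical risk tends pointwise to $|y|^p$, so the probability that it is at most $\delta$ tends to zero, for every $\lambda$.

The critical factors are unaffected by bounded label noise. If $p=1$ and the labels move by an average distance at most $\omega$, the empirical risk changes by at most $\omega$, and probabilities change by a factor at most $e^{2\omega/\lambda}$. Section IV therefore remains valid when the confidence is taken over all such datasets.

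Finally, Theorem 1 loses a constant factor in the accuracy. For labels in a finite-dimensional normed space, it does not exclude a bounded advantage in accuracy at a fixed regularization factor. The size of that advantage is left open.
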